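# Reinforcement Learning with General Utilities: A Short Convergence Proof via Weighted Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat, Fatkhullin and He (2023) showed that their normalized variance-reduced policy gradient method, N-VR-PG, finds an $\varepsilon$-stationary point of a smooth function of the occupancy measure with $\tilde{\mathcal O}(\varepsilon^{-3})$ samples. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and parameters. Each of the two coupled estimators in the method is a convex combination, with small weights, of samples bounded in mean square. One elementary lemma on such combinations replaces the error recursions of the original analysis. The resulting bound is explicit and has a better dependence on the horizon. The same argument also gives their global optimality theorem, with a faster rate.

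## 1. Introduction

In reinforcement learning (RL) with general utilities, an agent maximizes a function $F$ of its discounted state-action occupancy measure $\lambda$. The expected return is the linear case, while exploration and imitation lead to nonlinear $F$ (Hazan et al., 2019; Zhang et al., 2020). The gradient of such an objective is an ordinary policy gradient (PG) for the reward $\nabla F(\lambda)$. This reward is unknown, because $\lambda$ is.

Barakat et al. (2023), referred to below as BFH, proposed the single-loop method N-VR-PG. It updates recursive estimates of $\lambda$ and of the gradient from one trajectory, and then takes a normalized step. Their main result, Theorem 4.4, bounds the expected gradient norm after $T$ iterations by $\tilde{\mathcal O}(T^{-1/3})$. The difficulty is that the first estimator supplies the reward used by the second. Their proof solves an error recursion for each estimator and links the two through a separate estimate on increments. It uses fifteen lemmas, five of which rest on results from other papers.

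This paper makes the following contributions.

- We prove the theorem from three elementary lemmas, with no imported estimate. Written as a weighted average, the occupancy estimator is immediately seen to be both accurate and slowly varying. Slow variation is what allows the same argument to be applied to the gradient estimator.
- We obtain explicit constants, valid for every $T$ and every initial step size. The trajectory length $H$ enters through $\sqrt H$, where the original proof has $H$.
- We deduce the global optimality theorem of BFH in a few more lines. For step sizes of order $T^{-a}$, its rate improves from $T^{3/2-2a}$ to $T^{1/2-a}$, up to logarithms.

**Related works.** We know of no other proof of the theorem of BFH. We discuss nearby results first, and then the sources of our tools.

**Variance-reduced PG.** Zhang et al. (2021) obtained the $\tilde{\mathcal O}(\varepsilon^{-3})$ complexity for general utilities with a double-loop method, which Guidobene et al. (2025) adapted to multi-objective RL. We keep two ideas from Zhang et al. and BFH: short steps control importance sampling (IS) weights, and the gradient error splits into a sampling part and a reward part. Bounding the second moment of a trajectory weight one step at a time is familiar from Metelli et al. (2018). The recent results of Paczolay et al. (2026) and Cesani et al. (2026) concern other algorithms and cumulative rewards.

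**Recursive momentum.** The estimators are of the STORM type (Cutkosky and Orabona, 2019). Writing STORM as a moving average of corrected samples is known; see Yuan et al. (2024). So are the expansion of its error as a martingale sum (Liu et al., 2023; Luo et al., 2026) and the benefit of slowly moving query points (Dahan and Levy, 2023). Our ascent inequality is a variant of that of Cutkosky and Mehta (2020). Compositional versions of STORM are usually analyzed through coupled error recursions (Yuan and Hu, 2020; Jiang et al., 2022). Zhang and Xiao (2019) use normalized steps to bound the increments of nested estimators in a double-loop method. What we add is the observation that the moving-average form alone resolves the coupling in N-VR-PG.

## 2. Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ for a random vector $X$.

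**Markov decision process and policy parametrization.** Fix finite state and action spaces $\mathcal S$ and $\mathcal A$, a transition kernel, an initial distribution and a discount factor $\gamma\in(0,1)$. Put $\kappa=(1-\gamma)^{-1}$. For $\theta\in\mathbb R^d$, the softmax policy is $\pi_\theta(a|s)\propto\exp\psi(s,a;\theta)$, and $\mathbb E_\theta$ denotes expectation over its trajectories. Its occupancy measure is
$$\lambda(\theta)=\mathbb E_\theta\sum_{h\ge0}\gamma^h\delta_{s_h,a_h},$$
where $(\delta_{s,a})$ is the canonical basis of $\mathbb R^{\mathcal S\times\mathcal A}$. Let $\Lambda$ be the set of occupancy measures of all stationary policies.

**Problem formulation.** Given a differentiable utility $F$, we maximize $f(\theta)=F(\lambda(\theta))$. We assume that $F^\star=\sup_\theta f(\theta)$ is finite.

**Stochastic policy gradient.** For a trajectory $\tau=(s_h,a_h)_{0\le h<H}$ and a reward $r\in\mathbb R^{\mathcal S\times\mathcal A}$, let
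$$\lambda(\tau)=\sum_{h<H}\gamma^h\delta_{s_h,a_h},\qquad g(\tau,\theta,r)=\sum_{h<H}\gamma^h r(s_h,a_h)\sum_{k\le h}\nabla\log\pi_\theta(a_k|s_k).$$
Their means under $\mathbb E_\theta$ are denoted by $\lambda_H(\theta)$ and $g_H(\theta,r)$. We write $g_\infty(\theta,r)$ for the latter series with $H=\infty$. The maps $g$, $g_H$ and $g_\infty$ are linear in $r$.

**Importance sampling.** The weight $w(\tau|\theta',\theta)=\prod_{h<H}\pi_{\theta'}(a_h|s_h)/\pi_\theta(a_h|s_h)$ is the ratio of the two trajectory laws. Thus, for every function $X$,
$$\mathbb E_\theta[w(\tau|\theta',\theta)X(\tau)]=\mathbb E_{\theta'}[X(\tau)].\tag{1}$$

## 3. Normalized Variance-Reduced Policy Gradient as Weighted Averaging

We recall the algorithm of BFH with a constant step size $\alpha>0$. By convention, $d_t/\|d_t\|=0$ when $d_t=0$.

**Algorithm 1 (N-VR-PG).** Sample $\tau_0$ under $\pi_{\theta_0}$. Set $\lambda_0=\lambda(\tau_0)$, $r_{-1}=r_0=\nabla F(\lambda_0)$, $d_0=g(\tau_0,\theta_0,r_0)$ and $\theta_1=\theta_0+\alpha d_0/\|d_0\|$. For $t=1,\dots,T-1$, sample $\tau_t$ under $\pi_{\theta_t}$, put $w_t=w(\tau_t|\theta_{t-1},\theta_t)$, and compute
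$$
\begin{aligned}
u_t&=(1-w_t)\lambda(\tau_t),\\
\lambda_t&=\eta_t\lambda(\tau_t)+(1-\eta_t)(\lambda_{t-1}+u_t),\qquad r_t=\nabla F(\lambda_t),\\
v_t&=g(\tau_t,\theta_t,r_{t-1})-w_t\,g(\tau_t,\theta_{t-1},r_{t-2}),\\
d_t&=\eta_t\,g(\tau_t,\theta_t,r_{t-1})+(1-\eta_t)(d_{t-1}+v_t),\\
\theta_{t+1}&=\theta_t+\alpha\,d_t/\|d_t\|.
\end{aligned}
$$

For the analysis we also define $\lambda_T$, $d_T$ and $\theta_{T+1}$ by these formulas. Let $\mathcal F_t=\sigma(\tau_0,\dots,\tau_t)$.

Call a sequence $\eta_t\in(0,1]$ *admissible* if
$$\eta_1=1\qquad\text{and}\qquad(1-\eta_t)\eta_{t-1}\le\eta_t\quad(t\ge2).\tag{2}$$
The inequality says that $1/\eta_t-1/\eta_{t-1}\le1$, so admissibility implies $\eta_t\ge1/t$. The sequences $\eta_t=(2/(t+1))^q$ with $0<q\le1$ are admissible, since $x\mapsto x^q$ is $1$-Lipschitz on $[1,\infty)$. BFH record this inequality in their Lemma H.5 and use it to discard the initial error. Here it controls the whole error.

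Introduce the corrected samples
$$Y_t=\lambda(\tau_t)+\frac{1-\eta_t}{\eta_t}u_t,\qquad Z_t=g(\tau_t,\theta_t,r_{t-1})+\frac{1-\eta_t}{\eta_t}v_t.$$
The updates become $\lambda_t=(1-\eta_t)\lambda_{t-1}+\eta_tY_t$ and $d_t=(1-\eta_t)d_{t-1}+\eta_tZ_t$. We analyze both with the next lemma. All proofs are in the appendices.

**Lemma 3.1.** *Let $(\eta_t)$ be admissible. Suppose that adapted sequences of random vectors satisfy, for $1\le t\le T$,*
$$x_t=(1-\eta_t)x_{t-1}+\eta_tX_t,\qquad m_t=(1-\eta_t)m_{t-1}+\eta_t\,\mathbb E[X_t|\mathcal F_{t-1}].$$
*If $x_0,X_1,\dots,X_T$ have $L^2$ norm at most $B$, then for $1\le t\le T$,*
$$\|x_t-m_t\|_{L^2}\le B\sqrt{\eta_t},\qquad\|x_t-x_{t-1}\|_{L^2}\le2B\eta_t.$$

## 4. Convergence Analysis

We work under the regularity conditions of BFH.

**Assumption 4.1.** Each $\psi(s,a;\cdot)$ is twice continuously differentiable, with $\|\nabla\psi\|\le l_\psi$ and $\|\nabla^2\psi\|\le L_\psi$ everywhere, where $l_\psi,L_\psi>0$.

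**Assumption 4.2.** There are constants $l_\lambda,L_\lambda\ge0$ such that
$$\|\nabla F(\lambda)\|_\infty\le l_\lambda,\qquad\|\nabla F(\lambda)-\nabla F(\lambda')\|_\infty\le L_\lambda\|\lambda-\lambda'\|$$
on a set containing $\Lambda$ and the points at which Algorithm 1 evaluates $\nabla F$.

BFH state these bounds on $\Lambda$ but also apply them at the estimates $\lambda_t$, which need not lie in $\Lambda$ (see their Lemmas E.4 and E.8). Our wording makes that use explicit. We do not need their additional $\ell_1$ Lipschitz constant.

Throughout, we write
$$G=2l_\psi\kappa^2,\qquad D=G(3l_\lambda+7\kappa L_\lambda),\qquad K=7l_\psi+L_\psi/l_\psi,\qquad\omega=K\sqrt H\,\alpha.$$

### 4.1. Short steps give small IS corrections

The next lemma contains everything we use about the decision process.

**Lemma 4.3.** *Let Assumption 4.1 hold and let $H\ge\kappa\log(T+1)$.*

*(i) We have $\|\lambda(\tau)\|\le\kappa$, and both $g(\tau,\theta,r)$ and $g_\infty(\theta,r)$ have norm at most $G\|r\|_\infty$. Moreover, $\nabla f(\theta)=g_\infty(\theta,\nabla F(\lambda(\theta)))$.*

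*Suppose in addition that $\omega\le1$ and $\|\theta-\theta'\|\le\alpha$.*

*(ii) If $\tau$ is sampled under $\pi_\theta$ and $w=w(\tau|\theta',\theta)$, then*
$$\|(1-w)\lambda(\tau)\|_{L^2}\le\kappa\omega,\qquad\|g(\tau,\theta,r)-w\,g(\tau,\theta',r)\|_{L^2}\le G\|r\|_\infty\,\omega.$$

*(iii) With $\zeta=\omega+2/\sqrt T$,*
$$\|\lambda_H(\theta)-\lambda(\theta')\|\le\kappa\zeta,\qquad\|g_H(\theta,r)-g_\infty(\theta',r)\|\le G\|r\|_\infty\,\zeta.$$

### 4.2. First-order stationarity

We can now state Theorem 4.4 of BFH in explicit form.

**Theorem 4.4.** *Let Assumptions 4.1 and 4.2 hold. For any $\alpha_0>0$ and any integer $T\ge1$, run Algorithm 1 with*
$$\alpha=\frac{\alpha_0}{T^{2/3}},\qquad\eta_t=\Big(\frac2{t+1}\Big)^{2/3},\qquad H=\lceil\kappa\log(T+1)\rceil.$$
*Draw $\bar\theta_T$ uniformly from $\theta_1,\dots,\theta_T$ and put $\Delta=F^\star-\mathbb Ef(\theta_1)$. Then*
$$\mathbb E\|\nabla f(\bar\theta_T)\|\le\frac{\Delta/\alpha_0+4D\,(1+K\sqrt H\,\alpha_0)}{T^{1/3}}.\tag{3}$$
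*In particular, $TH=\tilde{\mathcal O}(\varepsilon^{-3})$ samples suffice to make the left side at most $\varepsilon$.*

**Remark 4.5.** BFH display the bound $\mathcal O\big((\Delta/\alpha_0+\kappa^3+\kappa^4\alpha_0)T^{-1/3}\big)$, in which the $\mathcal O$ absorbs a factor $\log(T+1)$. Indeed, at the end of their Appendix E.2 the last term arises as $\kappa^3C_w^{1/2}\alpha_0$ with $C_w\ge8l_\psi^2H^2$, so it is at least of order $\kappa^3H\alpha_0$. Since $D=\mathcal O(\kappa^3)$, the bound (3) has the same first two terms and the smaller third term $\kappa^3\sqrt H\alpha_0=\mathcal O(\kappa^{7/2}\sqrt{\log(T+1)}\,\alpha_0)$.

**Remark 4.6 (Standard RL).** For linear $F$ we have $L_\lambda=0$, $D=\mathcal O(\kappa^2)$ and $\Delta\le2\kappa l_\lambda$. Taking $\alpha_0=1-\gamma$ in (3) gives $\tilde{\mathcal O}(\kappa^2T^{-1/3})$, which is Corollary 4.7 of BFH.

### 4.3. Global optimality

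The following condition is implied by Assumptions 4.9 and 4.10 of BFH, whose local inverse of $\theta\mapsto\lambda(\theta)$ supplies the point $\theta_\epsilon$.

**Assumption 4.7.** The function $F$ is concave, and $f$ has a maximizer $\theta^*$. There is $l>0$ such that, for every $\theta$ and all sufficiently small $\epsilon>0$, some $\theta_\epsilon$ satisfies
$$\lambda(\theta_\epsilon)=(1-\epsilon)\lambda(\theta)+\epsilon\lambda(\theta^*),\qquad\|\theta_\epsilon-\theta\|\le l\,\|\lambda(\theta_\epsilon)-\lambda(\theta)\|.$$

**Theorem 4.8.** *Let Assumptions 4.1, 4.2 and 4.7 hold, and put $\mu=1/(2l\kappa)$. Run Algorithm 1 with $0<\alpha\le1/\mu$, $\eta_t=2/(t+1)$ and $H=\lceil\kappa\log(T+1)\rceil$. Then*
$$F^\star-\mathbb Ef(\theta_T)\le\frac D\mu\left(e^{-\alpha\mu\lfloor T/2\rfloor}+\frac4{\sqrt{T+1}}+2K\alpha\sqrt{H(T+1)}\right).$$

**Remark 4.9.** Take $\alpha=\alpha_0(T+1)^{-a}$ with $0<a<1$, as BFH do. As $T\to\infty$, the bound is $\mathcal O(T^{1/2-a}\sqrt{\log T})$. This is of smaller order than the rate $T^{3/2-2a}$ in their Theorem 4.12. For $a>1/2$ it gives the complexity $\tilde{\mathcal O}(\varepsilon^{-2/(2a-1)})$, which they obtain for linear $F$. The choice $\alpha=\log(T+1)/(\mu(T+1))$ gives $\tilde{\mathcal O}(\varepsilon^{-2})$.

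## 5. Perspectives

In our proof, an input that moves by $\mathcal O(\eta_t)$ per step produces an estimator that also moves by $\mathcal O(\eta_t)$ per step. This suggests using Lemma 3.1 for longer chains of estimators. We have not treated the function approximation result of BFH, which concerns a different algorithm. It would be interesting to know whether a regression estimate of the occupancy measure can be made slowly varying in the same sense.

# Appendix

## A. Proof of Lemma 3.1

Let $p_{t,k}=\eta_k\prod_{j=k+1}^t(1-\eta_j)$ for $1\le k\le t$. By (2) and induction on $t$, these weights lie in $[0,\eta_t]$ and sum to $1$. Since $\eta_1=1$,
$$x_t=\sum_{k=1}^tp_{t,k}X_k,\qquad x_t-m_t=\sum_{k=1}^tp_{t,k}\big(X_k-\mathbb E[X_k|\mathcal F_{k-1}]\big).$$
Martingale differences are orthogonal, so $\mathbb E\|x_t-m_t\|^2\le B^2\sum_kp_{t,k}^2\le B^2\eta_t$. The first identity gives $\|x_t\|_{L^2}\le B$. Hence $x_t-x_{t-1}=\eta_t(X_t-x_{t-1})$ has $L^2$ norm at most $2B\eta_t$. ∎

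## B. Proof of Lemma 4.3

With mean and covariance taken over an action drawn from $\pi_\theta(\cdot|s)$,
$$\nabla\log\pi_\theta=\nabla\psi-\mathbb E\nabla\psi,\qquad\nabla^2\log\pi_\theta=\nabla^2\psi-\mathbb E\nabla^2\psi-\operatorname{Cov}(\nabla\psi).$$
These have norms at most $2l_\psi$ and $2L_\psi+l_\psi^2$, respectively.

**(i)** The bounds follow from $\sum_{h\ge0}\gamma^h=\kappa$ and $\sum_{h\ge0}(h+1)\gamma^h=\kappa^2$. Differentiating the law of $(s_0,a_0,\dots,s_h,a_h)$ shows that the $h$-th term of $g_\infty(\theta,r)$ is the gradient of $\gamma^h\mathbb E_\theta\,r(s_h,a_h)$. The series converges uniformly in $\theta$. Therefore $\lambda(\cdot)$ is $C^1$ and $\nabla_\theta\langle\lambda(\theta),r\rangle=g_\infty(\theta,r)$. The chain rule gives the formula for $\nabla f$.

**(ii)** Put $x=2l_\psi\alpha$. Since $\omega\le1$, both $x$ and $4Hx^2$ lie in $[0,1]$, where $e^y-1\le2y$. Each factor $q_h=\pi_{\theta'}(a_h|s_h)/\pi_\theta(a_h|s_h)$ of $w$ satisfies $|\log q_h|\le x$, so $|q_h-1|\le2x$. Given $(s_0,a_0,\dots,s_h)$, it has mean $1$ and hence second moment at most $1+4x^2$. Conditioning successively,
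$$\mathbb E(w-1)^2=\mathbb Ew^2-1\le e^{4Hx^2}-1\le8Hx^2.$$
Thus $\|1-w\|_{L^2}\le6l_\psi\sqrt H\alpha\le\omega$, which gives the first bound. For the second, split the difference as
$$\big[g(\tau,\theta,r)-g(\tau,\theta',r)\big]+(1-w)\,g(\tau,\theta',r).$$
Its $L^2$ norm is at most $\big((2L_\psi+l_\psi^2)\kappa^2\alpha+6l_\psi\sqrt H\alpha\,G\big)\|r\|_\infty\le G\|r\|_\infty\omega$.

**(iii)** By (1), the two random vectors in (ii) have means $\lambda_H(\theta)-\lambda_H(\theta')$ and $g_H(\theta,r)-g_H(\theta',r)$. These means obey the same bounds. It remains to add the terms with $h\ge H$ at $\theta'$. With $y=H/\kappa$, we have
$$\sum_{h\ge H}\gamma^h=\kappa\gamma^H,\qquad\sum_{h\ge H}(h+1)\gamma^h=\kappa^2(1+y)\gamma^H.$$
Finally, $\gamma^H\le(1+y)\gamma^H\le(1+y)e^{-y}\le2e^{-y/2}\le2/\sqrt T$. ∎

## C. Proofs for Section 4.2: First-order stationarity

### C.1. Proof sketch

The parameter moves by at most $\alpha\le\alpha_0\eta_t$, so $Y_t$ is bounded in $L^2$. Lemma 3.1 then shows that $\lambda_t$ is accurate and that the reward $r_t$ moves slowly. Consequently $Z_t$ is bounded in $L^2$, and Lemma 3.1 shows that $d_t$ is accurate. We compare $d_t$ with $\nabla f$ on a whole ball around $\theta_t$. The mean value theorem then gives ascent without a separate smoothness lemma for $f$.

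### C.2. Proof of Theorem 4.4

**Lemma C.1.** *Let Assumptions 4.1 and 4.2 hold, let $(\eta_t)$ be admissible, and let $H\ge\kappa\log(T+1)$. Put $b=1+\max_{1\le t\le T}\omega/\eta_t$. Then for $1\le t\le T$,*
$$\mathbb Ef(\theta_{t+1})-\mathbb Ef(\theta_t)\ge\alpha\,\mathbb E\|\nabla f(\theta_t)\|-2\alpha Db\sqrt{\eta_t}.\tag{4}$$

*Proof.* By Lemma 4.3(i), $\|\nabla f\|\le Gl_\lambda\le D$. If $\omega>1$, then $b\sqrt{\eta_t}\ge1$. In that case the left side of (4) is at least $-\alpha D$ and the right side is at most $-\alpha D$. We may therefore assume $\omega\le1$.

The variables $\theta_t,\theta_{t-1},r_{t-1},r_{t-2}$ are $\mathcal F_{t-1}$-measurable, and $\|\theta_t-\theta_{t-1}\|\le\alpha$. So (1) and Lemma 4.3(ii) apply conditionally on $\mathcal F_{t-1}$. Consider the two triples
$$(x_t,X_t,m_t)=(\lambda_t,\,Y_t,\,\lambda_H(\theta_t))\qquad\text{and}\qquad(x_t,X_t,m_t)=(d_t,\,Z_t,\,g_H(\theta_t,r_{t-1})).$$
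For each of them, (1) gives $\mathbb E[X_t|\mathcal F_{t-1}]=m_t+\frac{1-\eta_t}{\eta_t}(m_t-m_{t-1})$. Both triples thus satisfy the recursions of Lemma 3.1.

**Step 1: the occupancy estimate.** Lemma 4.3 gives $\|\lambda_0\|\le\kappa$ and $\|Y_t\|_{L^2}\le\kappa(1+\omega/\eta_t)\le\kappa b$. By Lemma 3.1,
$$\|\lambda_t-\lambda_H(\theta_t)\|_{L^2}\le\kappa b\sqrt{\eta_t},\qquad\|\lambda_t-\lambda_{t-1}\|_{L^2}\le2\kappa b\,\eta_t.\tag{5}$$

**Step 2: the gradient estimate.** For $t\ge2$, write
$$v_t=g(\tau_t,\theta_t,r_{t-1}-r_{t-2})+\big[g(\tau_t,\theta_t,r_{t-2})-w_t\,g(\tau_t,\theta_{t-1},r_{t-2})\big].$$
Lemma 4.3, Assumption 4.2 and (5) give $\|v_t\|_{L^2}\le2G\kappa L_\lambda b\,\eta_{t-1}+Gl_\lambda\omega$. Using (2),
$$\|Z_t\|_{L^2}\le Gl_\lambda\Big(1+\frac\omega{\eta_t}\Big)+2G\kappa L_\lambda b\,\frac{(1-\eta_t)\eta_{t-1}}{\eta_t}\le G(l_\lambda+2\kappa L_\lambda)\,b.$$
The final bound also holds for $d_0$ and $Z_1$, whose norms are at most $Gl_\lambda$. By Lemma 3.1,
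$$\|d_t-g_H(\theta_t,r_{t-1})\|_{L^2}\le G(l_\lambda+2\kappa L_\lambda)\,b\sqrt{\eta_t}.\tag{6}$$

**Step 3: ascent.** Let $e_t=\sup\{\|d_t-\nabla f(\theta)\|:\|\theta-\theta_t\|\le\alpha\}$. For $\theta$ in this ball,
$$d_t-\nabla f(\theta)=\big[d_t-g_H(\theta_t,r_{t-1})\big]+\big[g_H(\theta_t,r_{t-1})-g_\infty(\theta,r_{t-1})\big]+g_\infty\big(\theta,\,r_{t-1}-\nabla F(\lambda(\theta))\big).$$
The last term has norm at most $GL_\lambda\|\lambda_{t-1}-\lambda(\theta)\|$. Lemma 4.3(iii) therefore yields
$$e_t\le\|d_t-g_H(\theta_t,r_{t-1})\|+Gl_\lambda\zeta+GL_\lambda\big(\|\lambda_{t-1}-\lambda_t\|+\|\lambda_t-\lambda_H(\theta_t)\|+\kappa\zeta\big).$$
Since $\eta_t\ge1/T$, we have $\zeta\le(b-1)\eta_t+2\sqrt{\eta_t}\le2b\sqrt{\eta_t}$. Together with (5) and (6), this gives
$$\mathbb Ee_t\le G\big[(l_\lambda+2\kappa L_\lambda)+2l_\lambda+(2+1+2)\kappa L_\lambda\big]\,b\sqrt{\eta_t}=Db\sqrt{\eta_t}.$$
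By the mean value theorem, some $\xi$ in the ball satisfies
$$f(\theta_{t+1})-f(\theta_t)=\langle\nabla f(\xi),\theta_{t+1}-\theta_t\rangle\ge\alpha\|d_t\|-\alpha e_t\ge\alpha\|\nabla f(\theta_t)\|-2\alpha e_t.$$
Taking expectations proves (4). ∎

**End of the proof of Theorem 4.4.** For $t\le T$ we have $\eta_t\ge T^{-2/3}$, so $b\le1+K\sqrt H\alpha_0$. Also,
$$\sum_{t=1}^T\sqrt{\eta_t}\le2^{1/3}\int_0^Ty^{-1/3}\,dy\le2T^{2/3}.$$
Sum (4) over $t=1,\dots,T$, use $f(\theta_{T+1})\le F^\star$, and divide by $\alpha T=\alpha_0T^{1/3}$. This gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta_t)\|\le\frac{\Delta}{\alpha_0T^{1/3}}+\frac{4Db}{T^{1/3}},$$
which implies (3). ∎

## D. Proof for Section 4.3: Global optimality

We use the known fact that hidden concavity implies gradient domination (Fatkhullin et al., 2025), and include its proof. Combining gradient domination with normalized ascent follows Fatkhullin et al. (2023) and Appendix F.3 of BFH.

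**Proof of Theorem 4.8.** Occupancy measures have norm at most $\kappa$, so $\|\theta_\epsilon-\theta\|\le\epsilon/\mu$. By concavity of $F$ and differentiability of $f$,
$$\epsilon\,(F^\star-f(\theta))\le f(\theta_\epsilon)-f(\theta)\le\frac\epsilon\mu\|\nabla f(\theta)\|+o(\epsilon).$$
Dividing by $\epsilon$ and letting $\epsilon\to0$ gives $\mu(F^\star-f(\theta))\le\|\nabla f(\theta)\|\le D$.

Put $\Delta_t=F^\star-\mathbb Ef(\theta_t)$, so that $\Delta_t\le D/\mu$. For $t\ge\lceil T/2\rceil$ we have $\sqrt{\eta_t}\le2/\sqrt{T+1}$, and Lemma C.1 gives
$$\Delta_{t+1}\le(1-\alpha\mu)\Delta_t+\frac{4\alpha Db}{\sqrt{T+1}}.$$
Iterating from $t=\lceil T/2\rceil$ to $T-1$,
$$\Delta_T\le\frac D\mu\Big(e^{-\alpha\mu\lfloor T/2\rfloor}+\frac{4b}{\sqrt{T+1}}\Big).$$
Substituting $b=1+K\sqrt H\,\alpha\,(T+1)/2$ completes the proof. ∎
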